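# Special Regressors in Efficient Networks and Matching Markets with Unobserved Nonlinear Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper estimates homophily from one large network that maximizes total surplus when payoffs depend on the agents' degrees in an unobserved, nonlinear way. Link shocks are bounded, have mean zero, and are uncorrelated across disjoint pairs. Their distributions are unknown and may differ across pairs. The researcher observes a pair-specific special regressor that is exogenous, independent across pairs, and has a known density and large support. I show that the closed-form estimator of Candelaria (2020), designed for conditionally independent links, remains valid. First, it is consistent for every payoff function of the degree sequence with bounded increments, in dense and bounded-degree networks alike. Second, in two-sided networks with diminishing returns and pairwise uncorrelated shocks, it attains the parametric rate when degrees grow faster than $\log n$ and slower than $n$. It is then asymptotically normal, provided its variance is nondegenerate. Third, in the balanced one-to-one assignment game with an exponential-tailed regressor, it converges at rate $(\log n)^{3/2}n^{-1/2}$, without separability of the unobservables.

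*Keywords:* Network formation, Matching with transfers, Unobserved heterogeneity, Special regressor, Externalities.

## 1 Introduction

Links compete with one another. A firm that signs one supplier has less need for a second, and a researcher has time for only a few coauthors. Dyadic models of link formation leave this out, because they give each agent a constant value for an additional link. A leading semiparametric example is

$$D_{ij}=\mathbf 1[v_{ij}+W_{ij}'\theta_0+A_i+A_j-U_{ij}\ge0].\tag{1}$$

Candelaria (2020) estimates the homophily parameter $\theta_0$ in (1) without specifying the distribution of $U_{ij}$. He weights links by the inverse density of the special regressor $v_{ij}$, as in Lewbel (2000), and differences across groups of four agents. He ends by asking what a special regressor can identify in the presence of externalities and richer heterogeneity.

I answer this question for externalities that operate through degrees. The observed network $D$ maximizes

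$$\Pi(g)=\sum_{ij}g_{ij}\,(v_{ij}+W_{ij}'\theta_0-U_{ij})+\Phi(\deg g),\tag{2}$$

where $\deg g$ is the vector of degrees and the function $\Phi$ is unobserved. A linear $\Phi$ gives (1). Other choices give diminishing or increasing returns, congestion, quotas, and the marriage market.

In a competitive market, (1) holds with $-A_i$ equal to agent $i$'s equilibrium price. That observation does not justify the estimator. Prices depend on $v_{ij}$, so the exclusion restriction fails, and changing one link can displace a long chain of others.

The paper makes three contributions. Each assumes bounded mean-zero shocks that are uncorrelated across disjoint pairs, and a rank condition. Each also assumes a special regressor that is exogenous, independent across pairs, and has a known density and large support. Below, $n$ is the number of agents (per side, in a two-sided market). In the leading case, $N$ and $d$ are of the order of the number of links and the average degree.

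1. For any $\Phi$ with bounded increments, $\theta_0$ is identified as the network grows, and the estimator has error $O(N^{-1/3}+n^{-1/2})$. The function $\Phi$ need not be concave, symmetric or separable across agents. Approximate efficiency is enough for consistency.
2. In two-sided networks with diminishing returns and pairwise uncorrelated shocks, the error is $O(N^{-1/2})$ when $\log n\ll d\ll n$. Under a nondegeneracy condition, standard errors that treat links as independent are then valid.
3. In the balanced one-to-one assignment game, with a regressor that has an exponential upper tail, the error is $O((\log n)^{3/2}n^{-1/2})$. This is optimal up to the logarithm.

The first result rests on a rewiring argument. Links forced by a large $v_{ij}$ affect the rest of the network only through degrees, so exchanging partners between two such links changes nothing else. The other two rest on a bound for the effect of one link on the price of another.

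The dyadic literature, including Graham (2017), Gao (2020), Candelaria (2020) and Qu et al. (2024), assumes conditionally independent links. Gao, Li and Xu (2026) combine linear fixed effects with observed endogenous network statistics under pairwise stability. They obtain bounds in general, and point identification under logistic shocks and an invariance condition. Their primitive conditions for estimation, like those of Leung and Moon (2019), require subcritical interactions. My solution concept is stronger than theirs, and I exclude transitivity effects. In return, the externality may be unobserved, nonparametric and strong.

Work on one large matching market with transfers usually imposes separability, which excludes shocks specific to a pair of individuals (Choo and Siow 2006; Galichon and Salanié 2022; see Chiappori, Nguyen and Salanié 2026 for a review). Sinha (2018) and Gualdani and Sinha (2023) relax distributional assumptions within that framework, and Fox (2018) assumes a rank order property instead. The closest paper is Fox, Yang and Hsu (2018), who use match-specific special regressors to allow nonseparable shocks. They need many markets and recover the distribution of unobserved complementarities. I use one market and recover the coefficients of the mean surplus.

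Three proof devices are borrowed. Link thresholds are the cavity quantities of Aldous (2001). Deducing concentration of a derivative from convexity is standard for spin glasses (Panchenko 2013). Conditioning on dual prices to obtain independent slacks goes back to Dyer, Frieze and McDiarmid (1986), and is also used by Mordant (2026). Hassidim and Romm (2014) and Kanoria, Saban and Sethuraman (2014) prove related results on prices in other random assignment games.

Section 2 describes the model. Section 3 treats identification, Section 4 treats inference, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Network formation model

I consider two designs. In the *undirected* design there are $n$ agents, and the set of dyads $\mathcal E$ consists of all unordered pairs. In the *two-sided* design there are two sets $I$ and $J$ of $n$ agents each, and $\mathcal E=I\times J$. A network is a vector $g\in\{0,1\}^{\mathcal E}$, and its surplus is (2). The researcher observes $(D_e,v_e,W_e)$ for every $e\in\mathcal E$, with $W_e\in\mathbb R^K$.

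**Definition 1 (Efficiency).** The loss of the observed network is $L=\max_g\Pi(g)-\Pi(D)$. The network is efficient if $L=0$.

**Example 1 (Nonlinear heterogeneity).** Let $\Phi(b)=\sum_iA_i(b_i)$, where $A_i(\cdot)$ is an unobserved function. If every $A_i$ is linear, efficiency is equivalent to (1), up to ties. In the two-sided design with concave $A_i$, linear programming duality shows that efficient networks are the competitive equilibria.

**Example 2 (Market-wide effects).** If links lower costs and firms then compete in a product market, total profit is a nonseparable function of all degrees. Here efficiency is a substantive assumption about bargaining.

**Example 3 (Assignment game).** In the two-sided design, let $\Phi(b)$ be finite if all degrees equal one, and $-\infty$ otherwise. Efficient networks are the stable matchings of Shapley and Shubik (1971) when everyone must be matched.

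### 2.1 Notation

Write $s_e=W_e'\theta_0-U_e$ and $S_e=v_e+s_e$. The symbol $\operatorname{avg}$ denotes a uniform average. A tetrad $\sigma=(i,k;j,l)$ lists four distinct agents, with $i,k\in I$ and $j,l\in J$ in the two-sided design. Its dyads are

$$e_1=ij,\qquad e_2=kl,\qquad e_3=il,\qquad e_4=kj.$$

Each has two *adjacent* dyads in the tetrad, with which it shares an agent, and one *opposite* dyad. For an array $x$, put $\tilde x_\sigma=x_{e_1}+x_{e_2}-x_{e_3}-x_{e_4}$. Let $\Gamma_n=\operatorname{avg}_\sigma\tilde W_\sigma\tilde W_\sigma'$, and define weights $\chi_e$ by

$$\operatorname{avg}_\sigma\tilde W_\sigma\tilde x_\sigma=\operatorname{avg}_e\chi_ex_e\quad\text{for every }x.$$

## 3 Identification

The covariates $W$ are treated as fixed. The constants $B$ and $\kappa$ do not depend on $n$.

**Assumption 1.** $\|W_e\|\le\kappa$, $\lambda_{\min}(\Gamma_n)\ge1/\kappa$, $|s_e|\le B$ and $\mathbb EU_e=0$. Shocks of dyads with no common agent are uncorrelated.

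This allows arbitrary heteroskedasticity and interactions between latent traits. The dependence of $\Phi$ on $(W,U)$ is unrestricted.

**Assumption 2.** The $v_e$, $e\in\mathcal E$, are independent of each other and of $(U,\Phi)$. Their distributions are known and may vary with $e$ and $W$.

Independence across dyads is stronger than Candelaria's exclusion restriction, although his simulations satisfy it. It fits a randomized pair-specific subsidy or an idiosyncratic compatibility score. It excludes a regressor built only from agent-level variables, such as distance.

**Assumption 3.** Changing one coordinate of $b$ by one changes $\Phi(b)$ by at most $B$, for all nonnegative integer vectors $b$. For a constant $V\ge3B+1$ and some $\rho=\rho_n>0$, each $v_e$ has a density $f_e\ge\rho$ on $(-V,V)$, and

$$P(v_e\ge V)\ge\rho,\qquad P(v_e\le-V)\ge1/\kappa .$$

This is the large support condition: $v_e\ge V$ forces a link and $v_e\le-V$ prevents it. Define

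$$N=\rho|\mathcal E|,\qquad d=n\rho .$$

If $P(v_e>-V)$ is of order $\rho$, these are of the order of the expected number of links and the expected degree. Sparsity thus comes from the observed regressor, and $\rho\asymp1/n$ gives bounded expected degrees.

The transformed link is

$$D_e^*=\frac{D_e-\mathbf 1[v_e>v_0]}{f_e(v_e)}\,\mathbf 1[|v_e-v_0|<V],\tag{3}$$

where $v_0=0$ except in Section 4.3. Let $\widehat\Psi=\operatorname{avg}_\sigma\tilde W_\sigma\tilde D^*_\sigma$. Until that section, constants $C$ depend only on $(B,V,\kappa,K)$.

**Theorem 3.1.** *If Assumptions 1–3 hold and $D$ is efficient, then in either design*

$$\|\Gamma_n^{-1}\mathbb E\widehat\Psi-\theta_0\|\le C(N^{-1/2}+n^{-1/2}).$$

*Proof.* See Appendix A.2.

Hence $\theta_0$ is the limit of a known functional of the distribution of observables whenever $n,N\to\infty$.

## 4 Inference

The estimator is Candelaria's with a known density:

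$$\widehat\theta=\Gamma_n^{-1}\widehat\Psi .$$

In the two-sided design it is the least squares coefficient of $D^*_e$ on $W_e$ and agent dummies. If $f_e$ is replaced by an estimate with uniform relative error $O_p(\eta_n)$, $\eta_n\to0$, on the window in (3), the estimator changes by $O_p(V\eta_n)$. This is because $\mathbb E|D_e^*|\le2V$.

### 4.1 Consistency

**Theorem 4.1.** *If Assumptions 1–3 hold, then in either design, and for any rule generating $D$,*

$$\mathbb E\|\widehat\theta-\theta_0\|\le C\left\{N^{-1/3}+n^{-1/2}+(\mathbb EL/N)^{1/2}\right\}.$$

*Proof.* See Appendix A.3.

No weak dependence condition is imposed, so changing one $v_e$ may rearrange the whole network. Frictions are allowed if their expected cost is $o(N)$.

### 4.2 Asymptotic Distribution

**Assumption 4.** The design is two-sided, and $\Phi(b)=\sum_{i\in I\cup J}A_i(b_i)$ with every $A_i$ concave. The $U_e$ are pairwise uncorrelated, $d\ge1$, and $P(v_e>-V)\le\min(\kappa\rho,1/5)$.

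Define the variance estimator

$$\widehat\Sigma=\Gamma_n^{-1}\Big(n^{-4}\sum_e\chi_e\chi_e'D_e^{*2}\Big)\Gamma_n^{-1}.$$

**Theorem 4.2.** *Let Assumptions 1–4 hold and let $D$ be efficient.*

*(i) $\mathbb E\|\widehat\theta-\theta_0\|\le CN^{-1/2}\{1+(\log n)/d\}^{1/2}$.*

*(ii) Suppose $d/\log n\to\infty$ and $d/n\to0$, and that $\lambda_{\min}(N\widehat\Sigma)$ exceeds a positive constant with probability tending to one. Then*

$$\widehat\Sigma^{-1/2}(\widehat\theta-\theta_0)\Rightarrow\mathcal N(0,I_K).$$

*Proof.* See Appendix A.4.

Part (ii) extends to hard quotas, where $A_i(b)$ is zero for $b\le\bar b_i$ and $-\infty$ above. It suffices that

$$\bar b_i\ge2\sum_{e\ni i}P(S_e\ge B\mid U)+2\log n\quad\text{for all }i.$$

To see this, replace $A_i(b)$ by $-B(b-\bar b_i)_+$. An agent then exceeds her quota only if all her links have $S_e\ge B$. By Chernoff's bound, this happens to some agent with probability at most $2/n$. Otherwise the two problems have the same solution.

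### 4.3 One-to-One Matching

With a quota of one, no fixed value of $v_e$ forces a match. Assumption 3 is therefore replaced by a tail condition.

**Assumption 5.** The market is that of Example 3. Each $v_e$ has a density $f_e$ and distribution function $F_e$ with

$$\kappa^{-1}\exp(-x)F_e(x)\le f_e(x)\le\kappa\exp(-x)\qquad\text{for all }x .$$

The standard exponential and Gumbel laws qualify. The condition restricts only the observed regressor. In (3), take $v_0=\log n$ and $V=\frac34\log n$.

**Theorem 4.3.** *Let Assumptions 1, 2 and 5 hold and let $D$ be the efficient matching. There is a constant $C=C(B,\kappa,K)$ such that, for $n\ge C$,*

$$\mathbb E\|\widehat\theta-\theta_0\|\le C(\log n)^{3/2}n^{-1/2}.$$

*Proof.* See Appendix A.5.

The powers of $N$ in Theorem 4.2 and of $n$ in Theorem 4.3 cannot be improved. For the first, fix $\Phi$ and let the $U_e$ be i.i.d. with a compactly supported density of finite Fisher information. Given $v$, the network is a function of the $s_e$ with $|v_e|<V$, whose expected number is $O(N)$. For the second, let $U_{ij}=-W_{ij}'\zeta_i$ with i.i.d. $\zeta_i$ of the same kind. Given $v$, the matching is a function of the $n$ vectors $\theta_0+\zeta_i$. Le Cam's two-point bound for a location model gives both claims.

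## 5 Conclusion

With a special regressor that is independent across pairs, tetrad differencing removes more than additive fixed effects. In large efficient networks it removes any function of degrees with bounded increments. In the assignment game with an exponential-tailed regressor, it removes equilibrium prices.

Several questions remain open. I do not know whether the term $N^{-1/3}$ in Theorem 4.1 is necessary. I have not proved normality for undirected networks, for bounded degrees, or for the assignment game. Pairwise stable networks that are far from efficient are not covered.

## A Appendix

### A.1 Preliminaries

Let $\Psi=\operatorname{avg}_e\chi_es_e$. Then

$$\Gamma_n(\widehat\theta-\theta_0)=(\widehat\Psi-\Psi)-\operatorname{avg}_e\chi_eU_e .$$

The last term has mean zero. Its $L^2$ norm is $O(n^{-1/2})$, and $O(1/n)$ under Assumption 4. It remains to study $\widehat\Psi-\Psi$.

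From now on, expectations are conditional on $(U,\Phi)$, and all bounds are uniform in $(U,\Phi)$. For error bounds I treat one coordinate at a time, rescaled so that $|\chi_e|\le1$ and $|\tilde W_\sigma|\le1$. Put

$$h_e=\mathbf 1[|v_e-v_0|<V]/f_e(v_e),\qquad\psi(x)=\min(x^2,1).$$

**Thresholds.** Let $T_e$ be the maximal surplus with $g_e=0$, minus the maximal surplus with $g_e=1$ and the term $v_e$ omitted. It depends only on $v_{-e}$. An efficient network contains $e$ if $v_e>T_e$ and omits it if $v_e<T_e$. Under Assumption 3, $|T_e|\le3B\le V-1$, and the same bound holds when other links are constrained. Ties therefore have probability zero, as they do under Assumption 5. Integrating over $v_e$ gives Lewbel's identity for an efficient network:

$$\mathbb E[D_e^*\mid v_{-e}]=m_e:=\max\{-V,\min(V,v_0-T_e)\}.\tag{4}$$

Under Assumption 3, I replace each $v_e$ by its projection onto $[-V,V]$. This leaves thresholds, efficient networks and $D^*$ unchanged, and does not increase $L$.

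**Interactions.** For $e\ne q$, let $M_{aa'}$ be the maximal surplus subject to $(g_e,g_q)=(a,a')$, with $v_e$ and $v_q$ omitted. Set

$$c_{eq}=M_{11}-M_{10}-M_{01}+M_{00}.$$

This does not depend on $(v_e,v_q)$. As $v_q$ varies, $T_e$ stays between $M_{00}-M_{10}$ and $M_{01}-M_{11}$, so it moves by at most $|c_{eq}|$. For adjacent dyads in the assignment game, $|c_{eq}|=\infty$.

**Lemma A.1 (Rewiring).** *Under Assumption 3, let $m_p^\sigma$ be $m_{e_p}$ evaluated with both adjacent regressors at $-V$, and with the opposite regressor at $-V$ for $p=1,3$ and at $V$ for $p=2,4$. For all real values of the other regressors,*

$$m_1^\sigma+m_2^\sigma-m_3^\sigma-m_4^\sigma=\tilde s_\sigma .$$

*Proof.* Let $R_\epsilon$ be the maximal surplus when the tetrad has link pattern $\epsilon\in\{0,1\}^4$, with its four regressors omitted. Regressors at $\pm V$ determine their links. Hence $m_1^\sigma=R_{1000}-R_{0000}$ and $m_2^\sigma=R_{1100}-R_{1000}$, and likewise $m_3^\sigma+m_4^\sigma=R_{0011}-R_{0000}$. Patterns $1100$ and $0011$ give the same degrees, so $R_{1100}-R_{0011}=\tilde s_\sigma$. ∎

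**Lemma A.2 (Change of measure).** *Let Assumptions 2 and 3 hold and let $|H(v)|\le1$. Fix a dyad $e$ and a position $p$, and average over tetrads with $e_p=e$. Let $v^\sigma$ be $v$ with both adjacent regressors set to $-V$ and the opposite one set to a fixed value in $\{-V,V\}$. Then*

$$\operatorname{avg}_\sigma|\mathbb EH(v^\sigma)-\mathbb EH(v)|\le C\delta,\qquad\delta=N^{-1/2}+n^{-1/2}.$$

*If instead the adjacent regressors are set to $V$ and the opposite one to $-V$, and $d\ge1$, the bound is $Cd^{-1/2}$.*

*Proof.* Write $\mathbb EH(v^\sigma)=\mathbb E[H\ell_\sigma]$, where $\ell_\sigma$ is the indicator of the three prescribed values divided by its probability. The covariance of $\ell_\sigma$ and $\ell_{\sigma'}$ is the product of the inverse probabilities of the values they share, minus one. It is nonnegative. By Cauchy–Schwarz, the average in the lemma is at most $\{\operatorname{avg}_{\sigma,\sigma'}\operatorname{Cov}(\ell_\sigma,\ell_{\sigma'})\}^{1/2}$.

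Two random tetrads share just one adjacent dyad with probability $O(1/n)$. Any other overlap in these dyads has probability $O(1/n^2)$. The average covariance is therefore $O(1/n+1/N)$ in the first case and $O(1/d+1/d^2)$ in the second. ∎

**Lemma A.3 (Covariances).** *Let $D$ be efficient and $\xi_e=D_e^*-m_e$. For $e\ne q$,*

$$|\mathbb E\xi_e\xi_q|\le4\,\mathbb E\min(|c_{eq}|,2V)^2 .$$

*Proof.* Condition on all regressors except $v_e$ and $v_q$, and put $w=\min(|c_{eq}|,2V)$. Let $\xi_e'$ be $\xi_e$ evaluated at a fixed value of $v_q$, and define $\xi_q'$ symmetrically. By (4), $\xi_e$ and $\xi_e'$ integrate to zero in $v_e$, and similarly for $q$. Thus

$$\mathbb E\xi_e\xi_q=\mathbb E(\xi_e-\xi_e')(\xi_q-\xi_q').$$

For a fixed interval $\mathcal I$ of length $w$, we have $|\xi_e-\xi_e'|\le h_e\mathbf 1[v_e\in\mathcal I]+w$. This bound depends only on $v_e$ and has mean at most $2w$. The same holds for $q$, and independence finishes the proof. ∎

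### A.2 Proof of Theorem 3.1

Suppose $|H|\le1$ and that changing one regressor changes $H$ by at most $\iota$. I claim that

$$\big|\mathbb E[(\operatorname{avg}_e\chi_em_e-\Psi)H]\big|\le C(\delta+\iota).\tag{5}$$

The left side equals $|\operatorname{avg}_\sigma\tilde W_\sigma\mathbb E[(\tilde m_\sigma-\tilde s_\sigma)H]|$. Apply Lemma A.2 to the bounded function $m_eH$, for each dyad and position. This replaces $\mathbb E[m_{e_p}H]$ by $\mathbb E[m_p^\sigma H(v^\sigma)]$ at an average cost of $C\delta$. Replacing $H(v^\sigma)$ by $H(v)$ costs $C\iota$. What remains is zero by Lemma A.1, which proves (5).

The theorem follows from (4) and (5) with $H=1$. ∎

### A.3 Proof of Theorem 4.1

For $0\le t\le\tau\le1$, define perturbed regressors $v_e^t=v_e+t\rho\chi_eh_e$. Then $|v_e^t-v_e|\le t$, and $v_e^t=v_e$ when $v_e=\pm V$. Let $D^t$ be efficient at $v^t$, and put

$$\Lambda(t)=\max_g\Pi(g;v^t)-t\rho\sum_e\chi_eh_e\mathbf 1[v_e>0].$$

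This function is convex and piecewise linear. Almost everywhere its derivative is $N\widehat\Psi(t)$, where $\widehat\Psi(t)=\operatorname{avg}_e\chi_eh_e(D_e^t-\mathbf 1[v_e>0])$. Define

$$G=\frac{\Lambda(\tau)-\Lambda(0)}{N\tau}-\Psi=\frac1\tau\int_0^\tau(\widehat\Psi(t)-\Psi)\,dt .$$

The observed network is feasible at $v^\tau$, so $\Lambda(\tau)\ge\Lambda(0)-L+\tau N\widehat\Psi$. That is,

$$\widehat\Psi-\Psi\le G+L/(N\tau).\tag{6}$$

Let $H$ be the projection of $G/\tau$ onto $[-1,1]$, so that $|G|\le\tau+GH$. Changing one regressor changes $\Lambda(t)$ by at most $C$. It therefore changes $H$ by at most $\iota=C/(N\tau^2)$.

Put $m_e^t=-T_e(v^t)$, a function of $v_{-e}$. The link $D_e^t$ is one when $v_e>T_e(v^t)+t$ and zero when $v_e<T_e(v^t)-t$. Replace $H$ by its value at $v_e=-V$, integrate over $v_e$, and restore $H$. Since $\mathbb Eh_e=2V$, this gives

$$\mathbb E\big[h_e(D_e^t-\mathbf 1[v_e>0])H\big]=\mathbb E[m_e^tH]+O(\iota+\tau).$$

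The perturbation acts coordinatewise and fixes $\pm V$. Lemma A.1 therefore holds for $m^t$, and so does (5). It follows that $|\mathbb E[(\widehat\Psi(t)-\Psi)H]|\le C(\tau+\delta+\iota)$. Integrating over $t$,

$$\mathbb E|G|\le C\{\tau+\delta+1/(N\tau^2)\}.$$

Combine this with (6), and repeat the argument with $-\chi$ in place of $\chi$. Choose $\tau=N^{-1/3}+(\mathbb EL/N)^{1/2}$. If this exceeds one, use $\mathbb E|\widehat\Psi-\Psi|\le C$ instead. Jensen's inequality removes the conditioning on $(U,\Phi)$. ∎

### A.4 Proof of Theorem 4.2

Let $\varepsilon=(\log n)/d+d^{-1/2}$. Lemma B.1 shows that, for every $e$,

$$\rho\sum_{q\ne e}\mathbb Ec_{eq}^2\le C\varepsilon,\qquad\rho\sum_{q\text{ adjacent to }e}\mathbb E|c_{eq}|\le2.\tag{7}$$

I use the decomposition

$$\widehat\Psi-\Psi=\operatorname{avg}_e\chi_e\xi_e+\operatorname{avg}_\sigma\tilde W_\sigma(\tilde m_\sigma-\tilde s_\sigma).\tag{8}$$

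**Part 1: Rate.** Since $\mathbb E\xi_e^2\le2V/\rho$, Lemma A.3 and (7) bound the second moment of the first term by $C(1+\varepsilon)/N$.

By Lemma A.1, the second term is at most $\operatorname{avg}_\sigma\sum_p|m_{e_p}-m_p^\sigma|$ in absolute value. With $e=e_p$, reset the three regressors one at a time, the opposite one last. Resetting an adjacent $q$ moves $m_e$ by at most $\mathbf 1[v_q>-V]\,|c_{eq}|$, and the two factors are independent. Resetting the opposite $q$ moves it by at most $|c_{eq}|$. Each earlier reset to $-V$ increases these expectations by a factor of at most $\kappa$. By (7) and Cauchy–Schwarz, the second term has $L^1$ norm at most

$$C\{1/n+(\varepsilon/N)^{1/2}\}.\tag{9}$$

This proves (i), because $1/n\le N^{-1/2}$ and $d\ge1$.

**Part 2: Linear representation.** Now $\varepsilon\to0$ and $\rho\to0$, so (9) and the term in $U$ are $o(N^{-1/2})$. Let $\bar T_e=\mathbb ET_e$. The Efron–Stein inequality and (7) give

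$$\operatorname{Var}(T_e)\le\sum_{q\ne e}P(v_q>-V)\,\mathbb Ec_{eq}^2\le C\varepsilon .$$

Define $D_e^\circ=h_e(\mathbf 1[v_e>\bar T_e]-\mathbf 1[v_e>0])$ and $\xi_e^\circ=D_e^\circ+\bar T_e$. The $\xi_e^\circ$ are independent with mean zero, and

$$\rho\,\mathbb E(\xi_e-\xi_e^\circ)^2\le\rho\,\mathbb E(D_e^*-D_e^\circ)^2\le\mathbb E|T_e-\bar T_e|\le C\varepsilon^{1/2}.$$

For $e\ne q$, (4) implies $\mathbb E(\xi_e-\xi_e^\circ)(\xi_q-\xi_q^\circ)=\mathbb E\xi_e\xi_q$. Lemma A.3 and (7) then yield

$$\sqrt N\,\Gamma_n(\widehat\theta-\theta_0)=\sqrt N\operatorname{avg}_e\chi_e\xi_e^\circ+o_p(1).$$

**Part 3: Limit distribution.** The leading term is a sum of independent vectors bounded by $CN^{-1/2}$. Its variance is

$$\Upsilon=\rho\operatorname{avg}_e\chi_e\chi_e'\,\mathbb ED_e^{\circ2}+O(\rho).$$

We have $\rho\,\mathbb E|D_e^{*2}-D_e^{\circ2}|\le\mathbb E|T_e-\bar T_e|\to0$. Each entry of $\rho\operatorname{avg}_e\chi_e\chi_e'D_e^{\circ2}$ has variance $O(1/N)$. Hence $N\Gamma_n\widehat\Sigma\Gamma_n-\Upsilon\to_p0$. In particular, $\lambda_{\min}(\Upsilon)$ exceeds a positive constant with probability tending to one. Lindeberg's theorem, applied conditionally on $(U,\Phi)$, and Slutsky's theorem prove (ii). ∎

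### A.5 Proof of Theorem 4.3

I use (8) again. For large $n$, $f_e(x)\ge\exp(-x)/(2\kappa)$ on $x\ge v_0-V=\frac14\log n$. Lemma B.3 gives

$$P(T_e>v_0+t)\le C(1+t)\exp(-t),\qquad0\le t\le V.$$

Consequently,

$$\mathbb ED_e^{*2}\le Cn\,\mathbb E\exp\{\min((T_e-v_0)_+,V)\}\le CnV^2 .$$

Lemma B.5 gives $\operatorname{avg}_q\mathbb E\psi(c_{eq})\le C(\log n)/n$. By Lemma A.3, the first term of (8) has second moment at most $CV^2(\log n)/n$.

For the second term, note that

$$P(D_e=1)\ge P(T_e<v_0-V)\,P(v_e>v_0-V),\qquad\operatorname{avg}_eP(D_e=1)=1/n .$$

Hence $\operatorname{avg}_eP(|T_e-v_0|>V)\le CVn^{-3/4}$. Call a tetrad regular if none of its dyads is matched and all four thresholds lie in the window. The expected share of other tetrads is $O(Vn^{-3/4})$, and they contribute $O(V^2n^{-3/4})$.

For the pair $(e_1,e_2)$, the sum $T_{e_1}+T_{e_2}$ is within $2|c_{e_1e_2}|$ of $M_{00}-M_{11}$. The same holds for $(e_3,e_4)$. In a regular tetrad, both values of $M_{00}$ equal the maximal surplus. The two values of $M_{11}$ differ by $\tilde s_\sigma$. Therefore

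$$|\tilde m_\sigma-\tilde s_\sigma|\le\min\{CV,\;2|c_{e_1e_2}|+2|c_{e_3e_4}|\}\le CV\{\psi(c_{e_1e_2})^{1/2}+\psi(c_{e_3e_4})^{1/2}\}.$$

By Lemma B.5, the average expectation is at most $CV\{(\log n)/n\}^{1/2}$. ∎

## B Technical Appendix

### B.1 The exchange cycle

This subsection applies under Assumptions 3 and 4, and also under Assumption 5. In both cases, maximizing surplus is a minimum cost circulation problem with convex arc costs.

The *residual digraph* of $g$ has an arc $i\to j$ of cost $-S_{ij}$ if $g_{ij}=0$, and an arc $j\to i$ of cost $S_{ij}$ if $g_{ij}=1$. Under Assumption 4 it has an extra vertex $o$. Arcs $o\to i$ and $j\to o$ raise a degree by one, and the reverse arcs lower a positive degree by one. Their cost is the resulting loss in the agent's payoff $A$. The cost of a simple cycle that contains a dyad is the surplus lost by switching its dyads.

I use two standard facts (Ahuja, Magnanti and Orlin 1993, Chapters 3, 9 and 14). A feasible circulation is optimal if and only if its residual digraph has no negative cycle. The difference of two integer circulations is a sum of simple cycles, each agreeing in sign with that difference on every arc it uses.

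Fix $e=ij$. Let $g^a$ be optimal subject to $g_e=a$; it is almost surely unique. Set $v_e=T_e$, so that $g^0$ and $g^1$ are both efficient. Decompose $g^1-g^0$ into cycles. Their costs at $g^0$ are nonnegative and, by concavity, sum to at most zero. A zero-cost cycle avoiding $e$ would contradict the uniqueness of $g^0$. Thus the two networks differ by a single zero-cost cycle $Z$ through $e$.

For $q\ne e$, let $T_q^a$ be the threshold of $q$ subject to $g_e=a$. Then $|T_q^0-T_q^1|=|c_{eq}|$, and $q\in Z$ exactly when $v_q$ lies between these thresholds. Put

$$r_q=\mathbf 1[q\in Z]\min\{1,\,|v_q-T_q^0|,\,|v_q-T_q^1|\}.$$

For $q\in Z$, any network that agrees with $g^0$ at exactly one of $e$ and $q$ loses at least $r_q$.

**A product structure.** Fix a candidate pair $(g^0,g^1)$ that differs by a cycle $Z$, and give $e$ the cost that makes the cost of $Z$ zero. Let $Q$ be the set of dyads $kl$ with $k\in I$ on $Z$ and $g^0_{kl}=g^1_{kl}=0$. Let $\pi(x)$ be the least cost of a residual path from $x$ to $j$ that avoids $Q$; such paths exist. Neither $\pi$ nor the cost of $e$ depends on $v_Q$.

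The pair is optimal if and only if no negative cycle avoids $Q$ and

$$y_{kl}:=\pi(l)-\pi(k)-S_{kl}\ge0\quad\text{for all }kl\in Q.\tag{10}$$

For sufficiency, $\pi$ makes every reduced arc cost nonnegative. For necessity, when there is no negative cycle, travel along $Z$ from $x$ to $x'$ costs $\pi(x)-\pi(x')$. So $y_{kl}$ is the cost of a closed walk from $k$ through $l$ and $j$ back to $k$.

Now fix $q\in Z\setminus\{e\}$. Deleting $e$ and $q$ splits $Z$ into two *segments*. Assign each $l\in J$ to the segment where a least-cost path defining $\pi(l)$ first meets $Z$. Call $kl\in Q$ *crossing* if $l$ is assigned to the segment that does not contain $k$. Follow the arc $kl$, then this path until it meets $Z$, and then $Z$ back to $k$. This cycle costs $y_{kl}$ and uses exactly one of $e$ and $q$. Hence

$$r_q\le\min\{y_{kl}:kl\text{ is crossing}\}.\tag{11}$$

### B.2 Diminishing returns

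**Lemma B.1.** *Under Assumptions 1–4, (7) holds.*

*Proof.* Integrating over $v_q$ gives

$$P(q\in Z)\ge\rho\,\mathbb E|c_{eq}|,\qquad\mathbb Er_q\ge\rho\,\mathbb E\psi(c_{eq})/4 .$$

At most two dyads of $Z$ are adjacent to $e$, which proves the second part of (7). Since $|c_{eq}|\le6B$, it remains to show that $\mathbb E\sum_qr_q\le C\varepsilon$.

**Step 1: $Z$ has at least three dyads.** Because $P(v_q>-V)\le1/5$, all degrees in the union of $g^0$ and $g^1$ are at most $n/4$, except with probability $Cn\exp(-n/C)$. The exceptional event contributes $O(1/d)$, as $Z$ has at most $2n$ dyads.

Otherwise, condition on $g^0$, $g^1$ and the regressors outside $Q$. By (10), the $v_{kl}$ with $kl\in Q$ are independent, each conditioned to lie below a cutoff. That cutoff is $\min_aT^a_{kl}\in[-3B,3B]$. Thus $P(y_{kl}\le x)\ge\rho x$ for $0\le x\le1$.

Let $\nu_I$ be the smaller of the two segments' numbers of $I$-agents. One segment is assigned at least $n/2$ agents of $J$, so at least $\nu_In/4$ dyads are crossing. By (11),

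$$\mathbb E[r_q\mid g^0,g^1]\le\int_0^1\exp(-xd\nu_I/4)\,dx\le\frac4{d\nu_I}.$$

Exchanging the sides gives the same bound with $\nu_J$.

Let $\nu$ be the smaller of the segments' total numbers of agents. Each segment consists of at most two runs of agents from alternating sides, so $\nu_I,\nu_J\ge\nu/2-1$. Also $\max(\nu_I,\nu_J)\ge1$. Otherwise every run would be a single agent, and $Z$ would have only two dyads. Hence $\max(\nu_I,\nu_J)\ge\nu/4$. Each value of $\nu$ arises for at most two dyads $q$. Summing over $q$ gives $C(\log n)/d$.

**Step 2: $Z$ has exactly two dyads, $e$ and $q$.** Here $g_q^0=1$ and $g_q^1=0$. Let $\phi(a)$ be the maximal surplus with $a\in\{0,1,2\}$ copies of $e$, counting them in degrees but omitting their direct surplus. Put

$$\gamma=2\phi(1)-\phi(0)-\phi(2).$$

Let $g^2$ attain $\phi(2)$, and take one cycle through $e$ from the decomposition of $g^2-g^0$. Adding it to $g^0$ and subtracting it from $g^2$ gives two networks with one copy of $e$. By concavity their values sum to at least $\phi(0)+\phi(2)$. So $\gamma\ge0$ always. In the present case one of the two networks contains $q$, which gives $\gamma\ge r_q$.

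Now $\gamma=T_e^+-T_e$, where $T_e^+$ is the threshold when $i$ and $j$ each start with one extra unit of degree. Take a tetrad with $e_1=e$. Let $v'$ have the adjacent regressors at $V$ and the opposite one at $-V$, and let $v''$ have the reverse. The forced degrees differ by exactly one unit at $i$ and one at $j$. Hence $T_e(v')=T_e^+(v'')$. Applying Lemma A.2 to both sides gives $\mathbb E\gamma\le Cd^{-1/2}$. ∎

### B.3 The assignment game

Assumptions 1, 2 and 5 hold in this subsection. I call the agents of $I$ rows and those of $J$ columns. After enlarging $\kappa$, each $S_e$ satisfies the inequalities of Assumption 5; here $f$ and $F$ refer to $S$. With $x_0=\log(2\kappa)$, they imply

$$\begin{gathered}1-F(x)\le\kappa\exp(-x),\qquad F(x)\le\exp\{-\exp(-x)/\kappa\},\\ f(x)\ge\exp(-x)/(2\kappa)\ \ (x\ge x_0),\qquad F(t-x)\le F(t)\exp\{-x\exp(-t)/\kappa\}\ \ (x\ge0).\end{gathered}\tag{12}$$

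**Lemma B.2.** *For every $e$, $\mathbb E\sum_qr_q\le C\log n$.*

*Proof.* A row $k\ne i$ on $Z$ has two dyads on $Z$, say $kl_1$ and $kl_2$. Once $Q$ is removed, these are its only arcs. So cycles avoiding $Q$, and the column values $\pi(l)$, depend on this row only through $S_{kl_1}-S_{kl_2}$.

Condition on $g^0$, $g^1$, these differences, and all other rows. Let $\mu_l$ be $\pi(l)$ plus the constant that makes $\sum_l\exp(-\mu_l)=1$. Put $\lambda_k=S_{kl_1}-\mu_{l_1}=S_{kl_2}-\mu_{l_2}$, so that $y_{kl}=\lambda_k+\mu_l-S_{kl}$. By (10) the remaining rows are independent, and $\lambda_k$ has density proportional to

$$f_{kl_1}(\lambda+\mu_{l_1})\,f_{kl_2}(\lambda+\mu_{l_2})\prod_{l\ne l_1,l_2}F_{kl}(\lambda+\mu_l).$$

For $\lambda\ge x_0$ the product is at least $1/2$. The whole expression is then within constant factors of $\exp(-2\lambda-\mu_{l_1}-\mu_{l_2})$. Hence $P(\lambda_k\le C)\ge1/2$.

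Give column $l$ the weight $\exp(-\mu_l)$, and fix $q$. One segment is assigned columns of total weight at least $1/2$. The two $Z$-columns of a row have total weight above $1/4$ for at most eight rows. Apart from these and row $i$, every row of the other segment has crossing dyads to columns of total weight at least $1/4$. By (12), such a row has a crossing dyad with $y_{kl}\le x$ with probability at least $x/C$, for $0\le x\le1$.

By (11), the conditional mean of $r_q$ is at most $C/(1+\nu_I)$, where $\nu_I$ is the smaller of the segments' numbers of rows. Each value of $\nu_I$ arises at most four times, and summing proves the lemma. ∎

An *optimal dual* is a pair $(\lambda,\mu)$ with $\lambda_k+\mu_l\ge S_{kl}$ for all $k,l$, whose coordinates sum to the value of the optimal matching.

**Lemma B.3.** *Except with probability $C\exp(-n)$, every optimal dual has the following property. After a constant is shifted between its two sides, $\lambda=\frac12\log n+\alpha$ and $\mu=\frac12\log n+\beta$ with*

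$$\operatorname{avg}_k\{|\alpha_k|+\exp(-\alpha_k)\}\le C,\qquad\operatorname{avg}_l\{|\beta_l|+\exp(-\beta_l)\}\le C.$$

*Moreover, $P(T_e>\log n+t)\le C(1+t)\exp(-t)$ for $0\le t\le\log n$.*

*Proof.* The optimal value is at most the sum of the row maxima. By (12) and Chernoff's bound, this is at most $n(\log n+C)$, except with probability $\exp(-n)$. Shift so that $\alpha$ and $\beta$ have equal means, and round both up to integer vectors. They remain feasible and have means at most $C$.

Let $z_\alpha=\operatorname{avg}_k\exp(-\alpha_k)$, and define $z_\beta$ likewise. Both are at least $1/C$ by Jensen's inequality. Suppose $\max(z_\alpha,z_\beta)\in[z,z+1)$ for an integer $z\ge1$. Since $|x|\le x+2\exp(-x)$, both vectors have $\ell^1$ norm at most $Czn$. There are at most $(Cz)^{2n}$ such integer pairs. By (12), each is feasible with probability at most $\exp(-nz_\alpha z_\beta/\kappa)\le\exp(-nz/C)$. Summing over all $z$ above a large constant proves the first claim.

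For the second, take an optimal dual of the market without $i$ and $j$. Weak duality gives

$$T_e+s_e\le\max_{l\ne j}(S_{il}-\mu_l)+\max_{k\ne i}(S_{kj}-\lambda_k).$$

Given the smaller market, the two maxima are independent. On the event of the first claim, each exceeds $\frac12\log n+t$ with probability at most $C\exp(-t)$. Convolving these tails gives the bound. ∎

The next lemma concerns one row. Let $p^0,p^1$ be fixed probability vectors with $p^0_l+p^1_l>0$, and let the $S_l$ be independent and satisfy (12). Put

$$u_l=\log(p_l^0/p_l^1),\qquad\mathcal H=\sum_l(p_l^0+p_l^1)\psi(u_l),\qquad X^a=\max_l(S_l+\log p_l^a),$$

and let $l^a$ attain $X^a$. If $l^0=l^1$, set $r=0$. Otherwise let $r$ be the smallest change in $S_{l^0}$ that alters either maximizer, truncated at one.

**Lemma B.4.** *$\mathbb E\psi(X^0-X^1)\le C\mathcal H$ and $\mathcal H\le C\,\mathbb Er$.*

*Proof.* Let $X^a_{-l}$ be the maximum without column $l$. By (12),

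$$P(l^a=l)\le\kappa p_l^a\,\mathbb E\exp(-X^a_{-l})\le\kappa^2p_l^a/(1-p_l^a).$$

So $P(l^a=l)\le Cp_l^a$. Since $u_{l^1}\le X^0-X^1\le u_{l^0}$, the first claim follows.

For the second, call $(l,l')$ admissible if $u_l>u_{l'}$, $u_l\ge-1$ and $u_{l'}\le1$. Let $\mathcal A$ be the sum of $p_l^0p_{l'}^1\psi(u_l-u_{l'})$ over admissible pairs. For such a pair put $x=S_l+\log p_l^0$ and $x'=S_{l'}+\log p_{l'}^1$, and let $x_1=1+\log(4\kappa)$. On $[x_1,x_1+3]^2$, the density of $(x,x')$ is at least $p_l^0p_{l'}^1/C$. Independently, with probability at least $1/2$, the terms from all other columns in both maxima are below $x_1-1$.

If in addition $u_{l'}<x-x'<u_l$, then $(l^0,l^1)=(l,l')$ and

$$r=\min\{1,\;x-x'-u_{l'},\;u_l-x+x'\}.$$

The interval $(u_{l'},u_l)\cap[-2,2]$ has length at least $\min(1,u_l-u_{l'})$. Integrating, and summing over these disjoint events, gives $\mathcal A\le C\,\mathbb Er$.

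Next, with $\omega=\sum_l(p_l^0p_l^1)^{1/2}\le1$,

$$\mathcal H/C\le2-2\omega\le2-2\omega^2=\sum_{l,l'}\Big(\sqrt{p_l^0p_{l'}^1}-\sqrt{p_l^1p_{l'}^0}\Big)^2\le2\sum_{u_l>u_{l'}}p_l^0p_{l'}^1\psi(u_l-u_{l'}).$$

Inadmissible pairs contribute at most $p^0\{u>1\}+p^1\{u<-1\}$ to the last sum. Pairs with $u_l>1$ and $u_{l'}\le1/2$ are admissible, and $p^1\{u\le1/2\}\ge1-\exp(-1/2)$. Hence $p^0\{u>1\}\le C\mathcal A$. Symmetrically, $p^1\{u<-1\}\le C\mathcal A$. Thus $\mathcal H\le C\mathcal A$. ∎

**Lemma B.5.** *For every $e$, $\operatorname{avg}_{q\ne e}\mathbb E\psi(c_{eq})\le C(\log n)/n$.*

*Proof.* Let $M^a$ be the optimal value subject to $g_e=a$, omitting $v_e$. Let $M^a(k;l)$ be the same value with row $k$ and column $l$ deleted, and $-\infty$ if infeasible. Write $\Delta=M^0-M^1$ and $\Delta_{kl}=M^0(k;l)-M^1(k;l)$.

If $q=kl$ is not adjacent to $e$ and lies in neither $g^0$ nor $g^1$, then $c_{eq}=\Delta-\Delta_{kl}$. This excludes at most $4n$ dyads. It therefore suffices to bound the average of $\mathbb E\psi(\Delta-\Delta_{kl})$ over $k\ne i$ and $l\ne j$. I use $\psi(x+x')\le2\psi(x)+2\psi(x')$ throughout.

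**Step 1: A weighted bound.** For row $k\ne i$, let $p^a_{kl}$ be proportional to $\exp M^a(k;l)$ and sum to one over $l$. These vectors do not depend on row $k$, and $M^a=\max_l\{S_{kl}+M^a(k;l)\}$. Apply Lemma B.4 conditionally on the other rows. Its variable $r$ is $r_q$ for the dyad of row $k$ in $g^0$. Lemma B.2 therefore gives

$$\sum_{k\ne i}\mathbb E\mathcal H_k\le C\log n.\tag{13}$$

Since $\Delta-\Delta_{kl}=X^0-X^1-u_l$, Lemma B.4 and (13) imply

$$\sum_{k\ne i}\mathbb E\sum_{l\ne j}p^1_{kl}\,\psi(\Delta-\Delta_{kl})\le C\log n.\tag{14}$$

**Step 2: Comparing columns.** Fix $k\ne i$ and distinct columns $l,l'\ne j$. Deleting two rows and two columns,

$$M^a(k;l)=\max_{k'}\{S_{k'l'}+M^a(k,k';l,l')\},\qquad M^a(k;l')=\max_{k'}\{S_{k'l}+M^a(k,k';l,l')\}.$$

Both maxima involve the same two probability vectors, proportional to $\exp M^a(k,k';l,l')$. These vectors are independent of columns $l$ and $l'$. By Lemma B.4, $\mathbb E\psi(\Delta_{kl}-\Delta_{kl'})$ is at most $C$ times the mean of their $\mathcal H$. Apply the column version of (13) in the market without $k$ and $l$. This gives

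$$\sum_{l'\ne j}\mathbb E\psi(\Delta_{kl}-\Delta_{kl'})\le C\log n.\tag{15}$$

**Step 3: Removing the weights.** In the market without $i$ and $j$, the number $M^1-M^1(k;l)$ is the least cost of a residual path from $l$ to $k$. Distances to $k$ define an optimal dual: the distance itself for columns, and its negative for rows. By Lemma B.3, except with probability $C\exp(-n)$, we have $p^1_{kl'}\ge1/(Cn)$ for at least $n/3$ columns $l'$. Averaging over these columns gives, for every $l\ne j$,

$$\psi(\Delta-\Delta_{kl})\le C\sum_{l'\ne j}p^1_{kl'}\,\psi(\Delta-\Delta_{kl'})+\frac Cn\sum_{l'\ne j}\psi(\Delta_{kl'}-\Delta_{kl}).$$

Take expectations, average over $k$ and $l$, and apply (14) and (15). ∎
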